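\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\boldsymbol{F}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Threshold Optimality for Buffer-Aware Scheduling with Convex Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with an adaptive rate can save power by letting data wait. For a finite buffer and Bernoulli batch arrivals, Chen and Chen stated that the least average delay under a power constraint is attained by a threshold-based strategy, which randomizes in at most one state and only between adjacent rates. In this paper, we give a short proof of this theorem for every convex power function. The balance equations of the queue are relaxed to inequalities, and the structure of an optimal solution is found by moving small amounts of probability between neighbouring points. No Lagrange multiplier, value function or convergence theorem is needed. The geometric results that accompany the theorem are also derived in a few lines. Finally, an exact example shows that convexity, which the existing proof also assumes, cannot be replaced by the original hypothesis that the power per bit is increasing.
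\end{abstract}

\section{Introduction}
Delay-sensitive traffic is often carried by devices with a limited energy supply. Since fast transmission costs more power per bit, the scheduler has to trade one resource against the other. Its design becomes much easier once the optimal rate is known to be determined by a few thresholds on the queue length.

Most results on this tradeoff rest on dynamic programming. Berry and Gallager applied it to fading channels in \cite{berry}. Structural properties of optimal strategies were derived from convexity and decreasing differences in \cite{agarwal}, and from discrete convexity of the value function in \cite{ding}. In \cite{source}, Chen and Chen considered a finite buffer with Bernoulli batch arrivals. They proved that mixing two strategies which differ in one state traces a line segment in the delay-power plane. They then stated, without proof, their main structural result, namely that the optimal tradeoff is attained by threshold-based strategies with at most one randomized state.

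The closest work to ours is \cite{journal}, where Chen, Chen, Lee and Shroff proved that result for convex power. They first reduce the problem to unichain strategies and introduce a Lagrange multiplier. A nested induction along a convergent iteration shows that the bias function is convex and the optimal rate is monotone. To return to the constrained problem, they use the line segment property, obtained from a series for a matrix inverse, and an analysis of neighbouring vertices of the feasible region. This approach was extended to general independent arrivals in \cite{iid} and to Markovian arrivals in \cite{markov}.

In this paper, we replace these steps by one extremal argument. In steady state, the backlog has the same distribution in two consecutive timeslots. This equality is fragile, because a local change of the strategy alters the whole distribution. We only require the next backlog to be smaller than the current one in convex order. Local changes then become admissible. One of them shows that a suitably chosen optimum satisfies the equality after all, and two more show that it never idles and that its rate is monotone. A dimension count leaves at most one randomized state. Like \cite{journal}, we assume convex power. The model of \cite{source} only assumes increasing power per bit, and we show that the theorem is false in that generality.

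The tools themselves are classical. Linear programs over state-action frequencies go back to Manne \cite{manne} and are used for computation in \cite{source}. The dimension count is the usual one for constrained Markov decision processes \cite{ross}. Our contractions reverse the mean-preserving spreads of Rothschild and Stiglitz \cite{rs}, and the exchange of two crossing pairs is familiar from transportation problems \cite{hoffman}. Stochastic orders were imposed on frequencies as risk constraints in \cite{haskell}, and birth-death balance equations were relaxed and then restored by moving mass in \cite{matching}. To our knowledge, the threshold structure has not previously been derived from a convex-order relaxation of the balance equations.

Section II describes the model, and Section III expresses its steady state through a pair of random variables. Section IV treats the feasible region and states the threshold theorem. The theorem is proved in Section V, using only Sections II and III. The counterexample is given in Section VI, and Section VII contains closing remarks.

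\section{System Model}
We follow the notation of \cite{source}. In each timeslot, independently of the past, $A\ge1$ bits arrive with probability $\alpha$, and nothing arrives otherwise. We assume $0<\alpha<1$. The state $t[n]$ is the number of bits present in timeslot $n$ after the arrival. The transmitter then sends $s[n]\in\{0,\dots,M\}$ bits, where $M\ge A$, and the rest must fit into a buffer of size $Q$. Thus the states are $0,\dots,K$ with $K=Q+A$.

A strategy is a stochastic matrix $\F=(f_{k,m})$, where $f_{k,m}$ is the probability of sending $m$ bits in state $k$. It must satisfy
\begin{align}
f_{k,m}=0\quad\text{unless}\quad 0\le k-m\le Q.\label{legal}
\end{align}
It is deterministic if all its entries are $0$ or $1$.

Sending $m$ bits costs power $P_m$, with $P_0=0$. The power is called \emph{convex} if $P_{m+1}-P_m$ is nondecreasing in $m$. Strict convexity is never required.

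\section{Markov Reward Process}
Under any strategy, $t[n]$ is a finite Markov chain. The strategy is \emph{unichain} if some state can be reached from every state, in which case its steady-state distribution is unique.

We describe a timeslot by the number $Y$ of bits kept and the number $S$ of bits sent. Let $x$ be a probability distribution of $(Y,S)$ on the grid
\begin{align}
\Gamma=\{0,\dots,Q\}\times\{0,\dots,M\},
\end{align}
and put $T=Y+S$. Let $B$ be independent of $(Y,S)$, equal to $A$ with probability $\alpha$ and to $0$ otherwise. Then $T$ is the current state and $Y+B$ is the next one. We call $x$ \emph{balanced} if
\begin{align}
\Pr\{T=k\}=\Pr\{Y+B=k\}\qquad\text{for all }k.\label{balance}
\end{align}
A point $(y,m)$ with $x(y,m)>0$ is an \emph{atom}. In that case we say that the state $y+m$ is \emph{visited} and \emph{uses} the rate $m$.

A strategy $\F$ with a steady-state distribution $\boldsymbol{\pi}$ generates the balanced distribution $x(k-m,m)=\pi_kf_{k,m}$. Conversely, let $x$ be balanced, so that $T\le K$. Say that $\F$ \emph{agrees} with $x$ if, at every visited state $k$, its row is the conditional distribution of $S$ given $T=k$. By (\ref{balance}), the distribution of $T$ is then a steady-state distribution of $\F$, and it generates $x$. Such an $\F$ always exists, since we may send $\min\{k,A\}$ bits at each unvisited state $k$.

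The average power and, by Little's law, the average delay are the linear functions
\begin{align}
P=\E P_S,\qquad D=\frac{\E Y}{\alpha A}\label{rewards}
\end{align}
of $x$. The feasible region $\mathcal R$ is the set of pairs $(P,D)$ of all balanced distributions. The optimal tradeoff curve $\mathcal L$ consists of the points of $\mathcal R$ at which neither coordinate can be lowered without raising the other. A unichain strategy has a single pair, written $(P_{\F},D_{\F})$.

We will need to count the equations in (\ref{balance}). Suppose that a balanced $x$ visits $N$ states, and regard (\ref{balance}) as a homogeneous linear system in unknowns indexed by the atoms of $x$. For each atom $(y,m)$, the states $y+m$, $y$ and $y+A$ are all visited. Hence the equations at unvisited states read $0=0$. The other $N$ equations add up to an identity, so
\begin{align}
\text{this system has rank at most }N-1.\label{rank}
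\end{align}

\section{Properties of Scheduling Strategies}
We start with the line segment property \cite[Theorem 1]{source}, which holds for any power function. The unichain assumption is implicit in \cite{source}, where the steady state is computed by inverting a matrix. The weight (\ref{weight}) below is known; see \cite[Theorem 1(d)]{luo} for an equivalent formula.

\begin{theorem}\label{thm_line}
Let $\F$ and $\F'$ be unichain strategies that differ only in state $k$, and let $\F''=(1-\epsilon)\F+\epsilon\F'$ with $0\le\epsilon\le1$. Then $\F''$ is unichain and
\begin{align}
(P_{\F''},D_{\F''})=(1-\epsilon')(P_{\F},D_{\F})+\epsilon'(P_{\F'},D_{\F'}),
\end{align}
where $\epsilon'$ is a continuous nondecreasing function of $\epsilon$ that runs from $0$ to $1$.
\end{theorem}

\begin{IEEEproof}
For $\epsilon<1$, every transition possible under $\F$ is possible under $\F''$, so $\F''$ is unichain. Let $\boldsymbol{\pi},x$ and $\boldsymbol{\pi}',x'$ belong to $\F$ and $\F'$. If $\pi_k=0$ or $\pi'_k=0$, all three strategies agree with the same balanced distribution, and we take $\epsilon'=\epsilon$. Otherwise put
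\begin{align}
\epsilon'=\frac{\epsilon\pi_k}{\epsilon\pi_k+(1-\epsilon)\pi'_k}.\label{weight}
\end{align}
The distribution $(1-\epsilon')x+\epsilon'x'$ is balanced. In state $k$ it mixes the rows of $\F$ and $\F'$ in the ratio $(1-\epsilon')\pi_k:\epsilon'\pi'_k=(1-\epsilon):\epsilon$, and elsewhere these rows coincide. Thus $\F''$ agrees with it, and (\ref{rewards}) gives the claim.
\end{IEEEproof}

The shape of the feasible region follows from (\ref{rank}), again for any power function.

\begin{corollary}\label{cor_polygon}
The region $\mathcal R$ is a convex polygon, possibly degenerate, and each vertex is attained by a steady state of a deterministic strategy. In particular, $\mathcal L$ is piecewise linear.
\end{corollary}

\begin{IEEEproof}
The balanced distributions form a polytope, and $\mathcal R$ is its linear image. Each vertex of $\mathcal R$ is the image of an extreme point $x$. If $x$ had more atoms than visited states, (\ref{rank}) would give a solution $z\ne0$ of (\ref{balance}) with total mass zero, supported on these atoms. Then $x\pm\epsilon z$ would be balanced distributions for small $\epsilon$, which is impossible. So each visited state uses a single rate.
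\end{IEEEproof}

We now state the main result, which is \cite[Theorem 2]{source} for convex power, including the values of the first and last thresholds. A constraint $P_{th}$ is \emph{feasible} if some point of $\mathcal R$ has $P\le P_{th}$.

\begin{theorem}\label{thm_main}
Let the power be convex and let $P_{th}$ be feasible. The minimum of $D$ over the points of $\mathcal R$ with $P\le P_{th}$ is attained by a unichain strategy of the following threshold-based form. There are integers
\begin{align}
0=k_0\le k_1\le\dots\le k_A=\dots=k_M=K,\label{thresholds}
\end{align}
with $k_{-1}=-1$, and an index $0\le m^*<A$ with $k_{m^*-1}<k_{m^*}$, such that
\begin{align}
\begin{cases}
f_{k,m}=1 & k_{m-1}<k\le k_m,\ k\ne k_{m^*},\\
f_{k,m^*}+f_{k,m^*+1}=1 & k=k_{m^*},
\end{cases}\label{form}
\end{align}
and all other entries are zero. In particular, every point of $\mathcal L$ is attained by such a strategy.
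\end{theorem}

The statement is necessarily one of existence, since the rows at unvisited states have no effect on the steady state. Together with Theorem \ref{thm_line}, it identifies the vertices of the tradeoff curve.

\begin{corollary}\label{cor_vertices}
If the power is convex, every vertex of $\mathcal L$ is attained by a deterministic threshold-based strategy.
\end{corollary}

\begin{IEEEproof}
Take a strategy from Theorem \ref{thm_main} that attains the vertex. If it randomizes, then $m^*\ge1$, and it is a mixture of two deterministic threshold-based strategies that differ only in state $k_{m^*}$. Both empty the buffer when no data arrive, so both are unichain. By Theorem \ref{thm_line}, the vertex lies on the segment between their pairs. Being extreme in $\mathcal R$, it equals one of them.
\end{IEEEproof}

\section{Relaxed Linear Programming Formulation}
In this section we prove Theorem \ref{thm_main}, so the power is convex and $P_{th}$ is feasible. For any probability distribution $x$ on $\Gamma$, balanced or not, define
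\begin{align}
g(i)=\E|T-i|-\E|Y+B-i|,\qquad i\in\mathbb Z.
\end{align}
Consider the problem
\begin{equation}
\begin{aligned}
\min_x\quad&\E Y\\
\text{s.t.}\quad&\E P_S\le P_{th},\\
&g(i)\ge0\quad\text{for all }i\in\mathbb Z.
\end{aligned}\label{lp}
\end{equation}
The last line expresses that $Y+B$ is smaller than $T$ in convex order, but no theory of this order will be used. A balanced distribution has $g=0$, so (\ref{lp}) is a relaxation of the scheduling problem. Its feasible set is nonempty and compact. Among its optimal solutions, keep those that minimize
\begin{align}
\Phi=\E\left[Y^2+S^2+T^2\right],
\end{align}
and among these \emph{fix an $x$ with the fewest atoms}.

To \emph{contract} an integer random variable $U$ between two of its values $u<u'$ means to move a small mass $\epsilon>0$ from $u$ to $u+1$, and the same mass from $u'$ to $u'-1$. For any function $\psi$, this lowers $\E\psi(U)$ by
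\begin{align}
\epsilon\left[\psi(u')-\psi(u'-1)\right]-\epsilon\left[\psi(u+1)-\psi(u)\right].\label{contract}
\end{align}
This amount is zero for linear $\psi$, nonnegative for convex $\psi$, and equal to $2\epsilon(u'-u-1)$ for the square. The functions $m\mapsto P_m$ and $y\mapsto\E|y+B-i|$ are convex. Therefore
\begin{itemize}
\item[(C)] contracting $Y$ or $S$ preserves $\E Y$ and increases none of $\E P_S$, $\E|Y+B-i|$, $\E Y^2$ and $\E S^2$.
\end{itemize}

\begin{lemma}\label{lem}
The distribution $x$ has the following properties.

1) It is balanced.

2) There is no atom $(y,0)$ with $y\ge1$.

3) If $(y,m)$ and $(y',m')$ are atoms with $y<y'$ and $m>m'$, then $y'-y=m-m'=1$.

4) Every atom $(y,m)$ has $m\le A$.

5) If $x$ visits $N$ states, it has at most $N+1$ atoms.
\end{lemma}

\begin{IEEEproof}
1) We have $g(i)=\E S-\E B$ for $i\le0$ and $g(i)=\E B-\E S$ for $i\ge Q+M$. As $g\ge0$, both values are zero. Moreover,
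\begin{align}
&g(i-1)-2g(i)+g(i+1)\nonumber\\
&\qquad=2\Pr\{T=i\}-2\Pr\{Y+B=i\},\label{second}
\end{align}
so it suffices to show that $g=0$. If not, $g$ has zeros $k$ and $k'\ge k+2$ and is positive strictly between them. The left side of (\ref{second}) is positive at $k$ and at $k'$. Hence there are atoms $(y,m)$ and $(y',m')$ with $y+m=k$ and $y'+m'=k'$.

If $y<y'$, move mass $\epsilon$ from these atoms to $(y+1,m)$ and $(y'-1,m')$, respectively. Otherwise $m<m'$, and we move it to $(y,m+1)$ and $(y',m'-1)$. Either move contracts one of $Y$ and $S$ and preserves the distribution of the other. It also contracts $T$ between $k$ and $k'$. By (\ref{contract}), $\E|T-i|$ changes only for $k<i<k'$, where $g(i)>0$. By (C), the new distribution is thus feasible and optimal for small $\epsilon$. Its $\Phi$ is smaller because $k'-k\ge2$, a contradiction.

2) Otherwise move mass $\epsilon$ from $(y,0)$ to $(y-1,0)$. This lowers $\E Y$ and preserves the power. The function $\Delta(u)=|u-i|-|u-1-i|$ is nondecreasing, so $g(i)$ changes by $\epsilon[\E\Delta(y+B)-\Delta(y)]\ge0$. This contradicts optimality.

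3) Move mass $\epsilon$ from the two atoms to $(y+1,m-1)$ and $(y'-1,m'+1)$, respectively. This contracts both $Y$ and $S$ and preserves the distribution of $T$. By (C), the result is feasible and optimal. Its $\Phi$ is smaller by $2\epsilon[(y'-y-1)+(m-m'-1)]$, so this amount must be zero.

4) Let $\bar y$ be the largest value of $Y$. By 1), we have $T\le\bar y+A$ and
\begin{align*}
\Pr\{T=\bar y+A\}=\alpha\Pr\{Y=\bar y\}<\Pr\{Y=\bar y\}.
\end{align*}
Hence some atom $(\bar y,m')$ has $m'<A$. An atom $(y,m)$ with $m>A$ would have $y<\bar y$ and $m-m'\ge2$, contrary to 3).

5) Suppose that there are at least $N+2$ atoms. By (\ref{rank}), some $z\ne0$ supported on them solves (\ref{balance}) together with $\sum z(y,m)=0$ and $\sum P_mz(y,m)=0$. Then $x+\epsilon z$ is feasible whenever it is nonnegative, in particular for small $\epsilon$ of either sign. Both $\E Y$ and $\Phi$ are affine in $\epsilon$. By the choice of $x$, first $\E Y$ and then $\Phi$ must be constant. Increasing $\epsilon$ until an entry vanishes removes an atom, a contradiction.
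\end{IEEEproof}

It remains to read off the thresholds and to fill in the unvisited states.

\begin{IEEEproof}[Proof of Theorem \ref{thm_main}]
Suppose that states $k\le k'$ use rates $m>m'$, respectively. Then $k-m<k'-m'$, so property 3) gives $m=m'+1$ and $k=k'$. Thus a higher state never uses a lower rate, and two rates used by one state are adjacent. By property 5), at most one state uses two rates.

For $0\le k\le K$, define
\begin{align}
\sigma(k)=\min\bigl(\{k,A\}\cup\{\text{rates used by states}\ge k\}\bigr).
\end{align}
The function $\sigma$ is nondecreasing and at most $A$. By property 2), it vanishes only at $k=0$. It is a legal rate in the sense of (\ref{legal}), since $\sigma(k)\le k$ and every number in the minimum is at least $k-Q$. At a visited state it is the smallest rate used there, by property 4) and the previous paragraph. The thresholds $k_m=\max\{k:\sigma(k)\le m\}$ satisfy (\ref{thresholds}), and $\sigma(k)=m$ exactly when $k_{m-1}<k\le k_m$.

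Let $\F$ agree with $x$ and send $\sigma(k)$ bits at each unvisited state $k$. If no state uses two rates, (\ref{form}) holds with $m^*=0$. If a state $k^*$ uses $m^*$ and $m^*+1$, then $\sigma(k^*)=m^*$. Also $m^*+1\le\min\{k^*,A\}$, and higher states use no rate below $m^*+1$, so $\sigma(k)>m^*$ for $k>k^*$. Hence $k^*=k_{m^*}$, and (\ref{form}) holds again.

Under $\F$, a run of timeslots without arrivals leads from every state to $0$. So $\F$ is unichain, and by property 1) it generates $x$. Since $x$ is optimal for the relaxation (\ref{lp}), $\F$ is optimal for the scheduling problem. Finally, for $(P,D)\in\mathcal L$ take $P_{th}=P$. Then $P_{\F}\le P$ and $D_{\F}\le D$, so both are equalities.
\end{IEEEproof}

The proof applies equally to independent, identically distributed arrivals $B\in\{0,\dots,A\}$ with $0<\Pr\{B=0\}<1$. One replaces $\alpha A$ by $\E B$ in (\ref{rewards}), the states $y$ and $y+A$ by the possible values of $y+B$ before (\ref{rank}), and $\alpha$ by $\Pr\{B=A\}$ in the proof of property 4).

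\section{A Numerical Counterexample}
We now show that Theorem \ref{thm_main} fails if $P_m/m$ is only assumed to be strictly increasing. Let $A=M=4$, $Q=2$, $\alpha=1/2$ and
\begin{align}
(P_0,\dots,P_4)=(0,1,3,10,14).
\end{align}
The powers per bit are $1<3/2<10/3<7/2$, while the increments $1,2,7,4$ are not monotone. Put $(h_0,\dots,h_6)=(0,1,3,8,14,19,25)$ and
\begin{align}
r(y,m)=P_m+2y-7+\frac{h_y+h_{y+4}}{2}-h_{y+m}.
\end{align}
The values of $r$ are
\begin{align*}
\begin{array}{c|ccccc}
 & m=0 & m=1 & m=2 & m=3 & m=4\\\hline
y=0 & 0&0&0&2&0\\
y=1 & 4&3&0&1&0\\
y=2 & 8&4&0&2&0
\end{array}
\end{align*}
For a balanced distribution, the terms in $h$ cancel in expectation. Since $D=\E Y/2$, we obtain
\begin{align}
P+4D-7=\E\,r(Y,S)\ge0.\label{certificate}
\end{align}

Send $0,1,2,2,4,4$ bits in the states $0,1,2,3,5,6$, respectively. Sending $4$ bits in state $4$ then gives $(P,D)=(7,0)$. Sending $2$ bits there makes the states $0,2,4,6$ equally likely and gives $(5,1/2)$. The midpoint $(6,1/4)$ lies in $\mathcal R$. By (\ref{certificate}), it is the unique optimal pair for $P_{th}=6$, and any distribution attaining it has $r=0$ at all its atoms.

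Suppose that a strategy satisfying (\ref{thresholds}) and (\ref{form}) attained this pair. It visits state $0$, and hence state $4$. There $r$ vanishes only for the rates $2$ and $4$. These are not adjacent, so only one of them is used. In the states $2$ and $6$, the condition $r=0$ forces the rates $2$ and $4$, respectively. The pair is therefore $(7,0)$ or $(5,1/2)$, a contradiction.

\section{Conclusion}
For convex power, we have obtained the threshold structure of delay-optimal scheduling directly from the constrained problem. Once the balance equations are relaxed in convex order, three local moves show that a suitably chosen optimum is balanced, never idles and has a monotone rate. The bound on the rate follows by looking at the largest backlog, and the single randomized state follows by counting equations. The example shows that an increasing power per bit is not enough for the same conclusion.

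\end{document}
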